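# Regular simplex tensors over the complex field: an optimal instability bound and the limits of robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regular simplex tensor of order $m\ge3$ is the sum of the $m$th tensor powers of the $n\ge3$ unit vertices of a regular simplex in $\mathbb R^{n-1}$. Wang recently proved that, apart from three pairs $(m,n)$, its real robust eigenvectors are exactly these vertices, and left the complex case open. We prove that at every other real or complex eigenvector with nonzero eigenvalue, the Jacobian of the holomorphic power map has spectral radius at least $(m-1)(n-2)/n$. The bound is attained for every even $m$. For odd $m$ and $n\ge5$ it is optimal up to an additive $O(1/(mn))$. It exceeds $1$ exactly outside the three exceptional pairs, and Wang's classification follows over $\mathbb C$.

Two constructions show where this classification stops. For even $m$ and $n\ge4$, positive weights on the same vertices can create $2^{n-6}n^{-3/2}$ non-real robust eigenvectors. For every $m\ge3$ and $d\ge4$, some real symmetric tensor of order $m$ and dimension $d$ has at least $2(m-1)^{d-3}$ of them. This last count is optimal up to a factor depending only on $m$.

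## 1 Introduction

Eigenpairs of symmetric tensors were introduced by Lim [1] and Qi [2]. Real normalized eigenpairs are called Z-eigenpairs, and complex ones are called E-eigenpairs. Cartwright and Sturmfels [3] showed that a generic tensor of order $m$ and dimension $d$ has $((m-1)^d-1)/(m-2)$ complex eigenvectors up to scaling. They also identified those with nonzero eigenvalue with the fixed points of the power map on projective space. An eigenvector is *robust* when the Jacobian of this map there has spectral radius below $1$, so that the tensor power method converges to it from nearby points.

Muller, Robeva and Usevich [4] studied tensors generated by equiangular frames. They conjectured that the robust eigenvectors of the regular simplex tensor are its frame vectors. Czapliński, Raasch and Steinberg [5] described the real eigenvectors and settled the planar case. Wang [6], following the preprints [7, 8], proved the conjecture over $\mathbb R$ by classifying the local maxima on the sphere. The final section of [6] asks whether the strategy extends to E-eigenpairs and to other tensors.

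This paper determines how much instability the non-frame eigenvectors must have, and how far the classification extends over $\mathbb C$. The contributions are as follows.

- We prove the lower bound $(m-1)(n-2)/n$ for the spectral radius at all non-frame eigenvectors with nonzero eigenvalue, and we find the equality cases. The corresponding uniform conclusion of [6] is the bound $1$, for real eigenvectors. Our proof does not enumerate the eigenvectors.
- We show that the complex classification depends on the weights. Reweighting the same frame, positively in even order, produces exponentially many non-real robust eigenvectors.
- We determine, for each fixed order $m$, the largest number of complex robust eigenvectors of a real symmetric tensor up to a constant factor. It is $\Theta((m-1)^d)$. Hence no necessary condition for robustness can, for all tensors, reduce the complex eigenvectors to a vanishing fraction of candidates.

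Section 2 contains the definitions and statements. Section 3 relates the Jacobian to the critical points of a polynomial, and Section 4 proves the lower bound. Sections 5 and 6 give the two constructions. Section 7 discusses what remains open.

## 2 Preliminaries

Throughout, $m\ge3$, and we write
$$q=m-1,\qquad k=m-2 .$$
For a symmetric tensor $\mathcal S$ of order $m$, the scalar $\mathcal Sv^m$, the vector $\mathcal Sv^{m-1}$ and the matrix $\mathcal Sv^{m-2}$ are its contractions with $v$. Neither contraction nor transposition involves complex conjugation. The imaginary unit is $\mathrm i$.

### 2.1 Robust eigenpairs over the complex field

Let $\mathcal S$ be real and symmetric, of dimension $d$. A vector $v\in\mathbb C^d\setminus\{0\}$ is an *eigenvector* if $\mathcal Sv^{m-1}=\lambda v$. Eigenvectors are counted up to scaling. We call $v$ an *E-eigenvector* if $v^{\mathrm T}v\ne0$, and *non-real* if no nonzero multiple of it is real.

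When $\lambda\neq0$, the point $[v]$ is fixed by the power map
$$[x]\longmapsto[\mathcal Sx^{m-1}]$$
on complex projective space. The derivative at $[v]$ is the map induced by $(q/\lambda)\,\mathcal Sv^{m-2}$ on $\mathbb C^d/\mathbb Cv$.

**Definition (multipliers and robustness).** Let $\lambda\ne0$. The *multipliers* of $v$ are the eigenvalues of $(q/\lambda)\,\mathcal Sv^{m-2}$, with one copy of the eigenvalue $q$ removed. Their largest modulus is denoted by $\rho(v)$. The eigenvector is *robust* if $\rho(v)<1$.

If $v^{\mathrm T}v=1$, the multipliers together with $0$ are the eigenvalues of
$$J=\frac{m-1}{\lambda}\left(\mathcal Sv^{m-2}-\lambda vv^{\mathrm T}\right).$$
For real eigenpairs this is therefore the notion of robustness used in [6]. As in that paper, eigenvectors with $\lambda=0$ are excluded, since the power map is undefined there.

### 2.2 Regular simplex frame and tensor

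Let $n\ge3$. The regular simplex frame $W=(w_1,\dots,w_n)$ consists of unit vectors in $\mathbb R^{n-1}$ with pairwise inner products $-1/(n-1)$. It satisfies
$$WW^{\mathrm T}=\tfrac n{n-1}I,\qquad W^{\mathrm T}W=\tfrac n{n-1}P,\qquad P=I-\tfrac1n\mathbf 1\mathbf 1^{\mathrm T}.\tag{1}$$
For real weights $\omega=(\omega_1,\dots,\omega_n)$, put
$$\mathcal S_\omega=\sum_{i=1}^n\omega_i\,w_i^{\circ m}.$$
The *regular simplex tensor* $\mathcal S_W$ is the case in which all weights equal $1$.

### 2.3 Main results

Set
$$\gamma=\frac{(m-1)(n-2)}{n}.$$
A *non-frame eigenvector* of $\mathcal S_W$ is a complex eigenvector with nonzero eigenvalue that is not proportional to any $w_i$.

**Theorem 1.** *Let $m,n\ge3$.*

1. *Every non-frame eigenvector $v$ of $\mathcal S_W$ has a multiplier with real part at least $\gamma$. In particular, $\rho(v)\ge\gamma$.*
2. *Such a $v$ satisfies $\rho(v)=\gamma$ if and only if either $(m,n)=(4,3)$, or $m$ is even and $v$ is proportional to some $w_i-w_j$. For even $m$, all the vectors $w_i-w_j$ with $i\ne j$ are non-frame eigenvectors.*
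3. *If $m$ is odd and $n\ge5$, some non-frame eigenvector satisfies $\rho(v)\le\gamma+C_0/(mn)$, where $C_0$ is an absolute constant.*

Since
$$\gamma-1=\frac{(m-2)(n-2)-2}{n},\tag{2}$$
the bound exceeds $1$ precisely outside the three exceptional pairs found in [6].

**Corollary 2.** *If $(m,n)$ is $(3,3)$, $(3,4)$ or $(4,3)$, then $\mathcal S_W$ has no robust eigenvector over $\mathbb C$. For all other $m,n\ge3$, its robust eigenvectors over $\mathbb C$ are exactly $w_1,\dots,w_n$.*

Wang [7, Section 6] asked whether the real classification extends to weighted tensors. The complex classification fails for them by an exponential margin.

**Theorem 3.** *Let $m\ge3$ and $n\ge4$. There are real weights for which $\mathcal S_\omega$ has at least $2^{n-6}n^{-3/2}$ non-real robust E-eigenvectors. The weights $\omega_1,\dots,\omega_{n-1}$ can be taken arbitrarily close to $1$, and $\omega_n$ has sign $(-1)^m$. In particular, all weights are positive when $m$ is even.*

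For $m=3$ the generic number of eigenvectors in dimension $n-1$ is $2^{n-1}-1$, so Theorem 3 is then optimal up to a factor $O(n^{3/2})$. Without the restriction to the simplex frame, a factor depending only on the order suffices.

**Theorem 4.** *Let $m\ge3$ and $d\ge4$. Some real symmetric tensor of order $m$ and dimension $d$ has at least*
$$(m-1)^{d-2}\quad(m\text{ odd}),\qquad 2(m-1)^{d-3}\quad(m\text{ even})$$
*non-real robust E-eigenvectors. No real symmetric tensor of this order and dimension has more than $((m-1)^d-1)/(m-2)$ robust eigenvectors.*

**Remark (comparison with the real strategy).** The proof in [6] rests on two facts. Robust real eigenvectors are local maxima, and the frame coordinates of a real eigenvector take at most three values. Neither is available over $\mathbb C$: the objective is complex-valued, and up to $m-1$ values occur. The Jacobian is also no longer Hermitian, so Weyl's inequalities do not apply. We keep the coordinates of [6] and replace these tools by a trace inequality.

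## 3 Relation between multipliers and critical points

Following [6], put $u=W^{\mathrm T}v$; closely related coordinates appear in [5]. This identifies $\mathbb C^{n-1}$ with
$$\mathbb H=\Big\{u\in\mathbb C^n:\sum_iu_i=0\Big\},$$
and $u^{\mathrm T}u=\frac n{n-1}v^{\mathrm T}v$. A nonzero $v$ is proportional to a frame vector exactly when $n-1$ coordinates of $u$ coincide.

By (1), the power map of $\mathcal S_\omega$ becomes $[u]\mapsto[P(\omega_iu_i^q)_i]$. Its eigenvectors with nonzero eigenvalue are thus the nonzero $u\in\mathbb H$ for which there are $\alpha\ne0$ and $\beta$ with
$$\omega_iu_i^{q}=\alpha u_i+\beta\qquad(i=1,\dots,n).\tag{3}$$

The next lemma applies a classical fact: compressing a diagonal matrix to $\mathbb H$ differentiates its characteristic polynomial. See Davis [9] and Pereira [10].

**Lemma 5.** *Let $u$ satisfy (3), and put $z_i=\omega_iu_i^k/\alpha$ and $p(x)=\prod_i(x-z_i)$. Then $p'(1)=0$, and the multipliers are $q$ times the $n-2$ zeros of $p'(x)/(x-1)$.*

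*Proof.* Let $Z=\operatorname{diag}(z_i)$. By (1), the matrix $\mathcal S_\omega v^{m-2}/\lambda$ corresponds to the restriction of $PZ$ to $\mathbb H$, and $PZu=u$. The determinant formula for a rank-one update gives
$$\det(xI-PZ)=p(x)\Big(1+\frac1n\sum_i\frac{z_i}{x-z_i}\Big)=\frac{x\,p'(x)}n .$$
As $PZ$ maps $\mathbb C^n$ into $\mathbb H$, its restriction to $\mathbb H$ has characteristic polynomial $p'/n$. ∎

## 4 Proof of Theorem 1

Section 4.1 states a lemma that attaches a probability vector to the roots of a trinomial. Section 4.2 uses it to bound an average of multipliers, which proves parts (1) and (2). The lemma is proved in Section 4.3. Sections 4.4 and 4.5 treat part (3) and Corollary 2.

### 4.1 A probability vector on the roots of a trinomial

Let $k\ge2$ and $c\in\mathbb C\setminus\{0\}$, and consider
$$y^k(1+y)=c .\tag{4}$$
Let $\tau_0>0$ be the unique positive solution of $\tau_0^k(1+\tau_0)=|c|^2$. For a root $y$ of (4), define
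$$t(y)=-\operatorname{Re}y,\qquad \delta(y)=-\tau_0\operatorname{Re}\frac1y=\frac{\tau_0}{|y|^2}\,t(y),\qquad h(y)=t(y)-\delta(y).$$

**Lemma 6.** *The following hold for the roots of (4).*

1. *$h(y)\ge0$, and $h(y)=0$ only if $y=\pm\mathrm i\sqrt{\tau_0}$.*
2. *Summing over all $k+1$ roots with multiplicity, $\sum 1/y=0$ and $\sum h(y)=1$.*
3. *If $n\ge3$ and $t(y)\ge2/n$, then $h(y)+n\,\delta(y)>1$.*

### 4.2 The lower bound and its equality cases

Let $u$ represent a non-frame eigenvector of $\mathcal S_W$. Put
$$y_i=\frac{u_i^k}{\alpha}-1,\qquad g(y)=\prod_{i=1}^n(y-y_i).$$
By Lemma 5, the multipliers are the numbers $q(1+\eta)$, where $\eta$ runs over the zeros of $g'(y)/y$. Suppose that all multipliers have real part at most $\gamma$. Equivalently,
$$\operatorname{Re}\eta\le-\frac2n\quad\text{for every zero }\eta\text{ of }g'(y)/y.\tag{5}$$
We show that one of the two situations in part (2) then occurs, and that in each of them one multiplier equals $\gamma$ and any others vanish. This proves parts (1) and (2).

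**Case 1: $\beta=0$.** By (3), $y_i=0$ when $u_i\neq0$, and $y_i=-1$ otherwise. If $u$ has $s$ nonzero coordinates, then $s\ge2$ and $g(y)=y^s(y+1)^{n-s}$. For $s\ge3$, the point $0$ is a zero of $g'(y)/y$, contrary to (5).

Hence $s=2$, and $v$ is proportional to some $w_i-w_j$. The equations $u_i^k=\alpha=(-u_i)^k$ show that $m$ is even. Conversely, for even $m$ these vectors solve (3) with $\beta=0$, and
$$g'(y)/y=(y+1)^{n-3}(ny+2).$$
Their multipliers are $\gamma,0,\dots,0$.

**Case 2: $\beta\ne0$.** No $u_i$ vanishes, and (3) gives $y_i=\beta/(\alpha u_i)$. It follows that
$$\sum_{i=1}^n\frac1{y_i}=0,\qquad y_i^k(1+y_i)=c:=\frac{\beta^k}{\alpha^{k+1}}\neq0 .\tag{6}$$
Relabel the distinct values as $y_1,\dots,y_r$, with multiplicities $n_1,\dots,n_r$. A repeated value is a zero of $g'(y)/y$, so (5) yields
$$n_j\ge2\ \Longrightarrow\ \operatorname{Re}y_j\le-2/n.\tag{7}$$

The first identity in (6) excludes $r=1$. If $r=2$, both values are repeated, because $u$ is not a frame direction. Both reciprocals then have negative real part by (7), which again contradicts (6). Thus $r\ge3$. The trinomial in (6) has degree $k+1\ge r$, so $k\ge2$ and Lemma 6 applies. Write $t_j,\delta_j,h_j$ for the values of $t,\delta,h$ at $y_j$.

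We have
$$g'(y)=R(y)\prod_{j=1}^r(y-y_j)^{n_j-1},\qquad R(y)=\sum_{j=1}^rn_j\prod_{l\ne j}(y-y_l).$$
The polynomial $R$ has degree $r-1$, and its zeros sum to $\sum_j(1-n_j/n)y_j$. One zero is $0$, by (6). The other $r-2$ are zeros of $g'(y)/y$. Therefore (5) gives
$$2(r-2)\le\sum_{j=1}^r(n-n_j)\,t_j .\tag{8}$$

On the other hand, $t_j=h_j+\delta_j$, and (6) gives $\sum_jn_j\delta_j=0$. Hence
$$\sum_j(n-n_j)t_j=(n-1)\sum_jh_j-\sum_j(n_j-1)(h_j+n\delta_j).$$
The $y_j$ are distinct roots of (4), so $\sum_jh_j\le1$ by Lemma 6(1) and (2). By (7) and Lemma 6(3), $h_j+n\delta_j>1$ whenever $n_j\ge2$. Consequently
$$\sum_j(n-n_j)t_j\le(n-1)-(n-r)=r-1,\tag{9}$$
and equality requires both $n=r$ and $\sum_jh_j=1$.

Since $r\ge3$, inequalities (8) and (9) force
$$n=r=3,\qquad h_1+h_2+h_3=1 .$$
The remaining $k-2$ roots of (4), counted with multiplicity, then have $h=0$. They therefore lie in $\{\pm\mathrm i\sqrt{\tau_0}\}$. Their reciprocals sum to zero, by (6) and Lemma 6(2). If $k>2$, both signs must occur, and (4) gives $1+\mathrm i\sqrt{\tau_0}=\pm(1-\mathrm i\sqrt{\tau_0})$, which is impossible.

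Thus $k=2$ and $(m,n)=(4,3)$. In this case $\sum u_i^4=\frac12(\sum u_i^2)^2$ on $\mathbb H$. The power map is the identity wherever it is defined, and its only multiplier is $1=\gamma$. ∎

### 4.3 Proof of Lemma 6

Fix a root $y$, and write $t=t(y)$, $\tau=|y|^2$ and $D=|1+y|^2=1-2t+\tau$. Taking squared moduli in (4) gives
$$\tau^kD=\tau_0^k(1+\tau_0).\tag{10}$$

(1) Equation (10) can be rewritten as
$$2t\,\tau^k=\tau^k(1+\tau)-\tau_0^k(1+\tau_0).$$
So $t$ and $\tau-\tau_0$ have the same sign, and $h=t(\tau-\tau_0)/\tau\ge0$. Equality forces $t=0$ and $\tau=\tau_0$.

(2) The roots of $y^{k+1}+y^k-c$ sum to $-1$. Since $k\ge2$, this polynomial has no linear term, so the reciprocals of its roots sum to $0$. Thus $\sum t=1$ and $\sum\delta=0$.

(3) Put $\sigma=\tau_0/\tau$. Since $t>0$, the proof of (1) shows that $0<\sigma<1$. We have $h+n\delta=t+(n-1)\sigma t$. Suppose this is at most $1$. Then
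$$1\ge n\sigma t\ge2\sigma,\qquad 1-t\ge\frac{2(n-1)}n\,\sigma\ge\frac43\sigma .$$
In particular $t<1$, so $\tau<1+D$. Using (10), $k\ge2$ and $\sigma\le\frac12$, we obtain
$$D=\sigma^k(1+\sigma\tau)\le\sigma^2(1+\sigma+\sigma D)\le\frac32\sigma^2+\frac D8 .$$
This leads to the contradiction
$$D\le\frac{12}7\sigma^2<\frac{16}9\sigma^2\le(1-t)^2=(\operatorname{Re}(1+y))^2\le D.\qquad∎$$

### 4.4 Sharpness in odd order

Let $n\ge5$. For $m=3$, take $u=(n-2,n-2,-2,\dots,-2)$. It solves (3) with $\alpha=n-4$. By Lemma 5, its multipliers are $2(n-2)/(n-4)$, once, and $-4/(n-4)$, with multiplicity $n-3$. Hence $\rho=\gamma+O(1/n)$.

Now let $m\ge5$ be odd, and put $s=(-1)^{q/2}$. For $0\le\theta\le\pi/q$, consider
$$u=(b,\bar b,a,\dots,a)\in\mathbb H,\qquad b=\mathrm ie^{\mathrm i\theta},\qquad a=\frac{2\sin\theta}{n-2}.$$
The first two equations in (3) hold with the real numbers
$$\alpha=\frac{s\sin q\theta}{\cos\theta},\qquad\beta=s\cos q\theta+\alpha\sin\theta .$$
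The remaining equations reduce to
$$\cos q\theta+\frac n{n-2}\sin q\theta\,\tan\theta-s\,a^q=0.\tag{11}$$
Here $0\le a^q\le\frac14$. The left side of (11) is positive at $0$ and negative at $\pi/q$. Choose a zero $\theta$ between them.

Equation (11) gives $|\cos q\theta|\le\frac14+2\sin q\theta$. Together with $|\cos q\theta|+\sin q\theta\ge1$, this shows that $|\alpha|\ge\sin q\theta\ge\frac14$. Since $u$ has three distinct coordinates, it is a non-frame eigenvector.

All implied constants below are absolute. Put $z_0=a^k/\alpha$ and $z_1=b^k/\alpha$. We have $a=O(1/(mn))$ and $z_0=O(a^3)$. From (3), $(z_1-1)b=(z_0-1)a$, and therefore
$$|z_1|^2=1+2(1-z_0)a\sin\theta+(1-z_0)^2a^2=1+O(na^2).$$
In Lemma 5, $p(x)=(x-z_0)^{n-2}(x-z_1)(x-\bar z_1)$. The zeros of $p'$ are $z_0$ with multiplicity $n-3$, the point $1$, and one further zero $\xi$. The product of the last two is
$$\xi=\frac{(n-2)|z_1|^2+2z_0\operatorname{Re}z_1}{n}=\frac{n-2}n+O(na^2).$$
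Thus $\rho=q\max(|\xi|,|z_0|)\le\gamma+O(1/(mn))$. This completes the proof of Theorem 1. ∎

### 4.5 Proof of Corollary 2

At a frame vector we may take $u=(n-1,-1,\dots,-1)$. Lemma 5 then recovers the formula
$$\rho(w_i)=\frac{n(m-1)}{(n-1)^{m-1}+(-1)^m}$$
of [6]. As shown in [4, 6], this is less than $1$ exactly when $m+n\ge8$, that is, outside the three listed pairs. For those $m$ and $n$, Theorem 1 and (2) exclude every other eigenvector.

For $(m,n)=(4,3)$, every multiplier equals $1$. For $m=3$, equation (3) is quadratic, so a non-frame eigenvector has two coordinate values, each repeated. This is impossible for $n=3$. For $n=4$ it forces $u$ to be proportional to a permutation of $(1,1,-1,-1)$, which has eigenvalue zero. ∎

**Remark (the real landscape).** For a Z-eigenpair with $\lambda>0$, the projected Hessian used in [6] is $\lambda(J-I+vv^{\mathrm T})$. By Theorem 1, at every such eigenpair outside the frame it has an eigenvalue at least
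$$\lambda\,\frac{(m-2)(n-2)-2}{n}.$$
For even $m$ this curvature bound is attained.

## 5 Proof of Theorem 3

The construction places $n-1$ coordinates near a double root of (3). Small changes of the weights split this root, and many choices of branch turn out to be attracting.

**Choice of branches.** Put $N=n-1$ and $\ell=n-4$. For uniformly random signs $s_1,\dots,s_\ell$, the sum $\sum_jjs_j$ has variance at most $\ell^3$. By Chebyshev's inequality, at least three quarters of the sign vectors give a sum of modulus at most $2\ell^{3/2}$. All the sums have the same parity, so at most $2\ell^{3/2}+1\le3n^{3/2}$ values occur in this range. Some integer $\nu$ therefore equals $\sum_jjs_j$ for at least $2^{n-6}n^{-3/2}$ sign vectors.

Let $B=\ell+|\nu|+1$. To each of these sign vectors attach
$$\zeta^0=\big(\mathrm is_1,\ 2\mathrm is_2,\ \dots,\ \ell\,\mathrm is_\ell,\ \ \mathrm iB,\ -\mathrm i(B+\nu),\ -1\big)\in\mathbb C^N .$$
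Its entries are distinct and nonzero, and they sum to $-1$. The real numbers $a_i=-(\zeta^0_i)^2$ do not depend on the signs.

**The weights.** Let $C=q(q-1)/2$. For small $\varepsilon>0$, set
$$\omega_i=1+C\varepsilon^2a_i\quad(i\le N),\qquad\omega_n=\frac{q(\varepsilon-N)+1-q}{(\varepsilon-N)^q}.$$
As $\varepsilon\to0$, the first $N$ weights tend to $1$, and $\omega_n$ tends to $(-1)^m(qn-1)/N^q$.

**The eigenvectors.** We solve (3) with
$$\alpha=q,\qquad\beta=1-q+C\varepsilon^2b,\qquad u_i=1+\varepsilon\zeta_i\ \ (i\le N),\qquad u_n=-N-\varepsilon\sum_{i\le N}\zeta_i .$$
The unknowns are $\zeta\in\mathbb C^N$ and $b\in\mathbb C$. Put $\kappa=q+k/N>1$, which is the limit of $\omega_nu_n^k$. The definition of $\omega_n$ makes $\omega_nx^q-qx$ equal to $1-q$ at $x=\varepsilon-N$. Expanding in $\varepsilon$, we find
$$\omega_iu_i^q-qu_i-\beta=C\varepsilon^2\big(\zeta_i^2+a_i-b+O(\varepsilon)\big)\qquad(i\le N),$$
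$$\omega_nu_n^q-qu_n-\beta=-q(\kappa-1)\,\varepsilon\Big(1+\sum_i\zeta_i+O(\varepsilon)\Big).$$
After division by the prefactors, these equations are analytic in $(\zeta,b,\varepsilon)$ near $\varepsilon=0$. At $\varepsilon=0$ they are solved by $(\zeta^0,0)$.

A vector $(\dot\zeta,\dot b)$ in the kernel of their Jacobian satisfies $2\zeta_i^0\dot\zeta_i=\dot b$ and $\sum_i\dot\zeta_i=0$. It must vanish, because $\operatorname{Re}\sum_i1/\zeta_i^0=-1$. The implicit function theorem gives a solution with $\zeta=\zeta^0+O(\varepsilon)$.

For this solution, $u^{\mathrm T}u\to N+N^2\ne0$ and
$$\operatorname{Im}(u_i/u_N)=\varepsilon\operatorname{Im}\zeta_i^0+O(\varepsilon^2)\qquad(i\le N).$$
So for small $\varepsilon$ we obtain non-real E-eigenvectors, and different sign vectors give different ones.

**Robustness.** Put $\mu_i=\omega_iu_i^k$. Since $\alpha=q$, Lemma 5 says that the multipliers are the critical points of $\prod_i(x-\mu_i)$, with one copy of $q$ removed. We have
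$$\mu_i=1+k\varepsilon\zeta_i^0+O(\varepsilon^2)\quad(i\le N),\qquad\mu_n\to\kappa .$$
Substitute $x=1+k\varepsilon\xi$ and divide by $(k\varepsilon)^N$. The polynomial then converges to $(1-\kappa)Q(\xi)$, where $Q(\xi)=\prod_{i\le N}(\xi-\zeta_i^0)$. By Hurwitz's theorem, $N-1=n-2$ of its critical points have the form
$$x=1+k\varepsilon\big(\xi_j+o(1)\big),\qquad Q'(\xi_j)=0 .\tag{12}$$
These differ from $q$, so they are all the multipliers.

The roots of $Q$ are simple, so $\xi_j$ is not one of them and $\sum_i1/(\xi_j-\zeta_i^0)=0$. We now argue as in the Gauss–Lucas theorem. If $\operatorname{Re}\xi_j\ge0$, every term of this sum has nonnegative real part, and the term with $\zeta_N^0=-1$ has positive real part. This is impossible, so $\operatorname{Re}\xi_j<0$.

By (12), all multipliers lie in the open unit disc for small $\varepsilon>0$. There are finitely many sign vectors, so one $\varepsilon$ works for all of them. ∎

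**Remark (a planar example).** The attraction need not be weak. Take $(m,n)=(6,3)$ and
$$\omega=\Big(\tfrac{\sqrt{13}-3}2,\,1,\,1\Big),\qquad u=(-2,\,1+\mathrm it,\,1-\mathrm it),\qquad t^2=2\sqrt{13}-7 .$$
Using $t^4=3-14t^2$, one checks (3) with $\alpha=8-24t^2$ and $\beta=8-56t^2$. One also finds $z_1+z_2+z_3=3/2$. The zeros of $p'$ in Lemma 5 then sum to $1$, so this non-real E-eigenvector has multiplier $0$.

## 6 Proof of Theorem 4

For the upper bound, note that $1$ is not a multiplier of a robust eigenvector. Any finite set of robust eigenvectors therefore persists under small perturbations of the tensor. A generic complex tensor has exactly $((m-1)^d-1)/(m-2)$ eigenvectors [3, Theorem 1.2], and the bound follows.

For the lower bound, call a complex critical point of a polynomial *stable* if all eigenvalues of the Hessian there have negative real part. We first turn stable critical points into robust eigenvectors, and then construct many of them.

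### 6.1 Auxiliary lemmas

**Lemma 7.** *Let $G$ be a real polynomial of degree at most $m$ in $d-1$ variables, with $M$ non-real stable critical points. Then some real symmetric tensor of order $m$ and dimension $d$ has at least $M$ non-real robust E-eigenvectors.*

*Proof.* Let $T$ be the Taylor polynomial of degree $m$ at $0$ of $E(x)=\frac1m(1+x^{\mathrm T}x)^{m/2}$. Put
$$f(x)=T(x)+\varepsilon^mG(x/\varepsilon),$$
and define $\mathcal S$ by $\mathcal Sv^m=m\,x_0^mf(x/x_0)$ for $v=(x_0,x)$. In the chart $x_0=1$, the power map is
$$x\longmapsto\frac{\nabla f(x)}{mf(x)-x^{\mathrm T}\nabla f(x)} .$$

With $A=(1+x^{\mathrm T}x)^{m/2-1}$, we have $\nabla E=Ax$ and $mE-x^{\mathrm T}\nabla E=A$. Also $T-E=O(\|x\|^{m+1})$. At $x=\varepsilon X$, the numerator is thus $\varepsilon AX+\varepsilon^{m-1}\nabla G(X)+O(\varepsilon^m)$, and the denominator is $A+O(\varepsilon^m)$. In the coordinate $X$ the map becomes
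$$X\longmapsto X+\varepsilon^{m-2}\big(\nabla G(X)+O(\varepsilon)\big).$$
For $X$ in a bounded set and $\varepsilon$ small, the error term is holomorphic in $(X,\varepsilon)$.

A stable critical point $X^0$ is nondegenerate, so it continues to a fixed point $X^0+O(\varepsilon)$. The derivative there is $I+\varepsilon^{m-2}(\nabla^2G(X^0)+O(\varepsilon))$. Its spectral radius is below $1$ for small $\varepsilon>0$. The resulting vectors $v=(1,\varepsilon X)$ are distinct and non-real, and they satisfy $v^{\mathrm T}v\neq0$. ∎

The next lemma uses a standard idea from control theory: one damped variable stabilizes a family of oscillators with distinct frequencies, provided it is coupled to each of them. The coupling below is chosen so that it moves none of the critical points.

**Lemma 8.** *Let $\varphi$ be a complex polynomial of degree $q$ with simple roots, at each of which $\varphi'$ is purely imaginary. Let $F'=\varphi$ and $F(0)=0$. For every $L\ge1$ there are real numbers $a_1,\dots,a_L$ such that all $q^L$ points with $t=0$ and $\varphi(x_1)=\dots=\varphi(x_L)=0$ are stable critical points of*
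$$G(x,t)=\sum_{j=1}^La_j\big(F(x_j)+t\,\varphi(x_j)\big)-\frac{t^2}2 .\tag{13}$$

*Proof.* The gradient vanishes at these points. At any one of them, write $a_j\varphi'(x_j)=\mathrm i\theta_j$ with $\theta_j$ real. Choose the $a_j$ positive and growing fast enough that the $\theta_j$ are distinct for every choice of roots. They are nonzero because the roots are simple. The Hessian is
$$H=\begin{pmatrix}\mathrm i\operatorname{diag}(\theta)&\mathrm i\theta\\ \mathrm i\theta^{\mathrm T}&-1\end{pmatrix}.$$

Suppose $Hz=\mu z$ with $z\neq0$. The Hermitian part of $H$ is $\operatorname{diag}(0,\dots,0,-1)$, so
$$\|z\|^2\operatorname{Re}\mu=-|z_{L+1}|^2 .$$
If $z_{L+1}=0$, the first $L$ rows give $\mathrm i\theta_jz_j=\mu z_j$, so exactly one $z_j$ is nonzero. The last row then gives $\theta_jz_j=0$, a contradiction. Hence $\operatorname{Re}\mu<0$. ∎

### 6.2 Odd order

Here $q$ is even. Take $L=d-2$ and
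$$\varphi(x)=\prod_{j=1}^{q/2}(x^2+j^2).$$
Its roots are simple and purely imaginary. Since $\varphi'$ is real and odd, it is purely imaginary at these roots. The polynomial (13) is then real, has degree $m$ in $d-1$ variables, and has $q^{d-2}$ non-real stable critical points. Lemma 7 gives the required tensor.

### 6.3 Even order

Take $L=d-3$ and
$$\varphi(x)=\prod_{j=1}^q(x-cj),\qquad c=e^{\mathrm i\pi/(2k)} .$$
At each root, $\varphi'$ is a nonzero real multiple of $c^k=\mathrm i$, so Lemma 8 applies. Write (13) as $G=G_1+\mathrm iG_2$, where $G_1$ and $G_2$ have real coefficients. Since $\varphi$ is monic, the part of $G$ of degree $m$ is real, and $\deg G_2\le m-1$.

We let one more variable supply the constant $\mathrm i$. For $K>0$, set
$$\widetilde G(x,t,y)=G_1+yG_2+K\Big(\frac{y^4}4+\frac{y^2}2\Big).$$
Because $m\ge4$, this is a real polynomial of degree at most $m$ in $d-1$ variables. Its critical equations are
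$$\nabla G_1+y\nabla G_2=0,\qquad y^3+y+K^{-1}G_2=0 .$$

Let $X^0$ be a stable critical point of $G$, with Hessian $H$. When $K^{-1}=0$, the point $(X^0,\mathrm i)$ solves these equations. Their Jacobian there is block triangular, with invertible diagonal blocks $H$ and $-2$. For large $K$ there is therefore a critical point $(X^0,\mathrm i)+O(K^{-1})$. The Hessian of $\widetilde G$ at this point has the form
$$\begin{pmatrix}H+O(K^{-1})&O(1)\\O(1)&-2K+O(1)\end{pmatrix}.$$
Its characteristic polynomial, divided by $2K$, converges to that of $H$. So all but one of its eigenvalues converge to the eigenvalues of $H$. By the trace, the last one is $-2K+O(1)$. The critical point is thus stable for large $K$.

This gives $q^{d-3}$ stable critical points with $y$ near $\mathrm i$. Their complex conjugates give as many with $y$ near $-\mathrm i$. Lemma 7 completes the proof of Theorem 4. ∎

## 7 Conclusion and future work

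Wang's classification of robust eigenvectors holds unchanged over $\mathbb C$. The inequality $\rho\ge1$ behind it improves, outside the three exceptional pairs, to $\rho\ge(m-1)(n-2)/n$. In even order this cannot be improved further. The complex classification does not survive arbitrary reweighting, and for general real tensors of fixed order a positive proportion of the generic number of eigenvectors can be robust.

Two quantitative questions remain. In odd order we have located the smallest non-frame spectral radius only up to $O(1/(mn))$, for $n\ge5$. For weighted simplex tensors of order at least four, we do not know whether the base $2$ in Theorem 3 is optimal.

Our results concern the holomorphic eigenvector equation. Maximizing $|\mathcal S_Wv^m|$ on the Hermitian unit sphere is a different problem, and it can have additional local maxima. For $n=3$ and $3\mid m$, put $u_j=\zeta^j+\varepsilon\zeta^{2j}$ with $\zeta=e^{2\pi\mathrm i/3}$ and $\varepsilon\in\mathbb C$. Then $\sum_ju_j^m=3+O(\varepsilon^3)$, while $\|u\|^2=3(1+|\varepsilon|^2)$. Thus $\varepsilon=0$ gives a strict local maximum, up to phase, that is not a frame direction. We have not classified these maxima.
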